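\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cE}{\mathcal{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{claim}[lemma]{Claim}
\newtheorem{property}[lemma]{Property}

\title{A Deterministic Rateless Code for the Binary Symmetric Channel
with Polynomial-Time Decoding and a Delay Exponent of Optimal Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A spinal code is both rateless and causal: it encodes its message $k$
bits at a time, as the bits arrive. The main theorem of Balakrishnan,
Iannucci, Perry, and Shah~\cite{BIPS} says that over the binary symmetric
channel (BSC), at a rate within $O(1/k)$ of capacity, all but the last
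$O(k^3\log n)$ of $n$ message bits can be recovered in time $n^{O(k^3)}$
with error probability $1/n^2$.

For each $k$ we construct a different, deterministic code with the same
transmission format and a gap to capacity of $O(1/k)$ on every BSC. For
every delay $d$ above a threshold of order $k^2\log k$, it recovers all
but the last $d$ bits with error probability $2^{-\Omega(d/k^2)}$. For a
fixed BSC and this gap, the exponent has the best order possible for a
causal code without feedback. Decoding takes worst-case time
$2^{O(k^2\log k)}n^2(\log n)^{O(1)}$ per received pass.

A variant for a bounded number of passes, whose decoder knows the channel,
runs in time polynomial in $k$ as well and has an inverse-polynomial
exponent. With shared random hash functions, the bound
$2^{-\Omega(d/k^2)}$ also holds over the additive white Gaussian noise
(AWGN) channel. The codes are multilevel concatenations whose outer codes
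are high-rate tree codes.
\end{abstract}

\section{Introduction}

A \emph{rateless} code lets a sender transmit without knowing the noise
level: a receiver with a worse channel simply collects more symbols.
Spinal codes~\cite{BIPS} have a second useful property. They are
\emph{causal}, so each coded symbol depends only on a prefix of the
message. The symbols form an array. Column $j$ depends on the first $jk$
message bits, and each row, called a \emph{pass}, has one symbol in every
column. A receiver that holds $L$ passes operates at rate $R=k/L$. We call
any code of this form a \emph{causal rateless code with $k$ bits per
column}.

The newest message bits affect few symbols, so no decoder can be sure of
them. What matters is how quickly the decoder becomes sure of older bits.
For a random tree code under maximum-likelihood decoding, the probability
of an error more than $d$ bits back falls exponentially in $d$. This is
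known as \emph{anytime reliability}~\cite{SM}. Near the capacity $C$, the
rate of decay, or \emph{delay exponent}, has order $(C-R)^2$.
Maximum-likelihood decoding, however, searches an exponentially large
tree.

In this paper we obtain a delay exponent of that order from a
deterministic causal rateless code whose decoder runs in nearly quadratic
time in the message length. We keep the transmission format of spinal
codes, but replace both the hash chain and the beam-search decoder. As
in~\cite{BIPS}, the gap to capacity is set by the design parameter
$k$.\footnote{Logarithms written $\log$ have base 2. The BSC with flip
probability $p$ has capacity $C=1-H(p)$, where $H$ is the binary entropy.
In our own bounds, hidden constants are absolute unless we say otherwise.}

\paragraph{Prior work.}
Two lines of work have improved on spinal codes as block codes. Applebaum,
David, and Even~\cite{ADE} gave deterministic rateless codes which, for a
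fixed gap to capacity, have linear-time decoding and exponentially small
error. Rateless polar codes~\cite{LTCS,HHM,MHMHH} also achieve capacity
efficiently. These constructions give up causality. One can apply them to
successive pieces of a stream, but then the error probability stops
falling once the delay exceeds the length of a piece.

Anytime-reliable codes go back to random tree codes and to the tree codes
of Schulman~\cite{Sch}. Sukhavasi and Hassibi~\cite{SH} decode random
linear tree codes efficiently over erasure channels. Over the BSC,
sequential decoding needs bounded average work below the cutoff
rate~\cite{KHH}, and concatenation can raise that rate~\cite{Pin65}, but
the worst-case work is exponential.

Recently Dittmer and Ostrovsky~\cite{DO} constructed explicit tree codes
of constant rate and distance, and Wang~\cite{Wang} gave such codes with
an efficient decoder. We claim no priority for their existence. Operating
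near capacity asks for more: an outer rate close to 1, with a good
trade-off between redundancy and correctable errors. Even an ideal
trade-off is not enough under ordinary concatenation~\cite{Forney}. At gap
$\varepsilon$, the inner exponent is of order $\varepsilon^2$ and the
outer code corrects a fraction of order $\varepsilon$, which gives only
$\varepsilon^3$. We know of no published code, rateless or not, with a
delay exponent of order $\varepsilon^2$ over the BSC and a worst-case
polynomial-time decoder.

\paragraph{Our results.}
Theorem~\ref{thm:bsc} applies to every BSC as soon as $LC\ge k+1$. The
table compares it with \cite[Theorem~1]{BIPS} for a fixed BSC, the least
such $L$, and $n\ge k$.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|l|l}
 & Spinal codes \cite{BIPS} & Theorem~\ref{thm:bsc}\\ \hline
Gap to capacity & $O(1/k)$ & $O(1/k)$\\
Encoder & random hash function & deterministic\\
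Decoding time & $n^{O(k^3)}$ & $2^{O(k^2\log k)}\,n^2(\log n)^{O(1)}$\\
Delay for error $1/n^2$ & $O(k^3\log n)$ & $O(k^2\log n)$\\
Error bound at larger delays $d$ & $1/n^2$ & $2^{-\Omega(d/k^2)}$
\end{tabular}
\end{center}

Our encoder does not need to know $n$, $d$, or a limit on the number of
passes, and neither side needs to know $p$. Unlike the spinal encoder, it
stores the whole past of the message.

Theorem~\ref{thm:poly} removes the factor that is exponential in $k$. It
assumes a limit $\nu>k$ on the number of passes and a decoder that knows
$p$, and its exponent is $\nu^{-O(1)}$. We do not obtain the exponent
$1/k^2$ and polynomial dependence on $k$ together. Theorem~\ref{thm:awgn}
gives the exponent $\Omega(1/k^2)$ over the AWGN channel, using shared
randomness and real arithmetic, with power measured on average over that
randomness.

\paragraph{Method and proof technique.}
We use the multilevel concatenation of Blokh and Zyablov~\cite{BZ}. Each
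short block of the message is divided into levels of geometrically growing
size. Once the earlier levels are known, level $m$ has a margin of about
$2^m/k$ below capacity, so its inner error exponent is about $4^m/k^2$. An
outer code with redundancy about $3^{-m}$ then suffices for that level,
and the total redundancy is $O(1/k)$.

This calculation needs outer codes that correct nearly as many errors as
their redundancy permits. We construct binary tree codes of rate
$1-\delta$ that are decoded in nearly linear time whenever every suffix
has an error fraction of at most $\delta/\mathrm{polylog}(1/\delta)$.

A second difficulty is that decoding the levels in turn could compound
their delays. We avoid this by running all levels up to one common time,
trying every such time, and taking a majority vote.

\section{Overview of the Code}\label{sec:code}

We describe the code for the BSC. Only its inner code changes for the AWGN
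channel (\S\ref{sec:awgn}). Fix an integer $k\ge2$ and let
$M=\lceil\log k\rceil$.

\subsection{Encoder}

\paragraph{Outer code.}
The following lemma is proved in Appendix~\ref{app:tree}.

\begin{lemma}\label{lem:outer}
For each integer $r\ge2$ there are numbers $K_r=O(\log^3 r)$ and
$\kappa_r=O(r\log^5 r)$ such that the following holds for every $w\ge1$.
A deterministic encoder reads an unbounded stream of $w$-bit blocks, and
extends each block by $\lceil wK_r/r\rceil$ check bits that depend only on
earlier blocks. A deterministic decoder, given corrupted copies of the
first $t$ extended blocks, recovers all of them provided that
\begin{equation}\label{eq:sparse}
\text{for each }1\le u\le t,\text{ at most }u/\kappa_r
\text{ of the last $u$ copies are wrong.}
\end{equation}
Both run in time $wt\,(r\log 2t)^{O(1)}$ on every input.
\end{lemma}

Put $r_m=3^m r_0$ for $m\ge0$. Fix an integer $r_0\ge2$, and then a number
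$\kappa\ge1$, so that
\begin{equation}\label{eq:constants}
\sum_{m\ge0}\frac{2^mK_{r_m}}{r_m}\le\frac18,
\qquad \kappa_{r_m}\le\kappa\,4^m\quad\text{for all }m\ge0.
\end{equation}
Both are absolute constants.

\paragraph{Levels.}
Let $b=AkM$, where the integer $A$ is a sufficiently large absolute
constant. Cut the message into blocks of $B=kb=O(k^2\log k)$ bits. Level 0
of a block consists of its first $b$ bits. For $1\le m\le M$, level $m$
consists of the bits in positions $(2^{m-1}b,\ \min(2^m,k)\,b]$.

Encode the stream of level-$m$ parts by Lemma~\ref{lem:outer} with
$r=r_m$, and count the resulting check bits as part of level $m$. By
\eqref{eq:constants}, each block gains at most $b/8+M+1\le b/4$ check
bits. Write $z_i$ for the $i$th block with all its check bits, and $B_m$
for the number of its bits in levels $m,\dots,M$. Then
\begin{equation}\label{eq:dim}
B_m\le\big(k+\tfrac34\big)b-2^{m-1}b\qquad(0\le m\le M).
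\end{equation}

\paragraph{Generating coded bits.}
The inner code is a linear map $g:\F_2^{B_0}\to\F_2^{N_0}$ with
$N_0=16(k+1)^2b$, chosen in \S\ref{ss:inner}. Repeat $g(z_i)$ periodically
to get an infinite sequence. Write this sequence into columns
$ib+1,\dots,(i+1)b$, using $b$ bits for each pass. The first $b$ columns
are zero. The code is causal, because $z_i$ depends only on the first
$ibk$ message bits.

\subsection{Decoder}\label{ss:dec}

Suppose the receiver has $L$ passes of the first $n/k$ columns. It then
has $N=Lb$ noisy coded bits for each of $z_1,\dots,z_T$, where
$T=\lfloor n/B\rfloor-1$.

\paragraph{Trials.}
The decoder runs one trial for each $1\le t\le T$. Trial $t$ uses blocks
$1,\dots,t$ and performs two steps for $m=0,\dots,M$ in turn.
\begin{enumerate}
\item For each block, consider the $2^{B_m}$ words that agree with the
levels already found. Pick one whose $N$ coded bits are nearest to the
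received bits in Hamming distance, and keep its level-$m$ part.
\item Correct these $t$ parts with the decoder of Lemma~\ref{lem:outer}.
\end{enumerate}

\paragraph{Voting.}
The final estimate of block $i$ is the value given to it by a strict
majority of the trials $i,\dots,T$. If there is no such value, or if
$i>T$, the estimate is zero.

\paragraph{Encoding and decoding complexity.}
Finding $g$ takes time $2^{O(B)}$ (Claim~\ref{claim:find}). Since
$r_M=k^{O(1)}$, encoding then takes time $Ln(k\log n)^{O(1)}$. One trial
takes time $2^{O(B)}Ln(\log n)^{O(1)}$, and there are at most $n$ trials.

\section{Performance over the BSC}

\paragraph{Model.}
Each coded bit is flipped independently with probability $p\in(0,1/2)$.
The message is arbitrary and fixed, so the channel is the only source of
randomness.

\begin{theorem}\label{thm:bsc}
There are absolute constants $c,c'>0$ such that, for every integer
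$k\ge2$, the deterministic code of \S\ref{sec:code} has the following
property. Let $p\in(0,1/2)$ and $C=1-H(p)$, let $n$ be a positive multiple
of $k$, and suppose $LC\ge k+1$. Given the first $L$ passes of the first
$n/k$ columns, the decoder satisfies
\[
\P\big(\text{one of the first $n-d$ message bits is wrong}\big)
\le 2^{-cd/k^2}\qquad\text{for every }d\ge c'k^2\log k.
\]
The decoder uses neither $p$ nor $d$. Constructing the code, encoding, and
decoding take worst-case time $2^{O(k^2\log k)}\,L\,n^2(\log n)^{O(1)}$.
The least admissible $L$ gives the rate $R=k/L\ge C-2C/k$.
\end{theorem}

To protect a whole message with this error bound, append at least $d$
zeros to it.

The order $1/k^2$ cannot be improved at the least admissible $L$.
Pinsker~\cite{Pin67} (see also Sahai~\cite{Sahai}) proved that a causal
code of rate $R<C$ for an unbounded stream, used over the BSC without
feedback, has asymptotic delay exponent at most the sphere-packing
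exponent $D(q\|p)$ per channel use. Here $q\in(p,1/2)$ satisfies
$1-H(q)=R$, and $D$ is the binary divergence. Fix $p$. Since
$C-R\le2C/k$, we have $q-p=O_p(1/k)$ and hence $D(q\|p)=O_p(1/k^2)$. A
delay of $d$ message bits lasts $d/R\le 2d/C$ channel uses. So no such
code, whatever its complexity, has an exponent per message bit above
$O_p(1/k^2)$.

\paragraph{Proof plan.}
We first choose an inner code that obeys a random-coding bound for every
number of passes. We then evaluate that bound at each level. Next we show
that, with high probability, most times are preceded only by sparse
failures. A trial at such a time succeeds, and the theorem follows.

\subsection{Error probability of the inner code}\label{ss:inner}

Let $V_m\subseteq\F_2^{B_0}$ be the subspace of words that vanish in the
levels below $m$. It has dimension $B_m$. For $0\le i<N_0$, let
$S_{m,i}(u,v)$ count the nonzero $z\in V_m$ for which $g(z)$ has weight
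$u$ in its first $i$ coordinates and weight $v$ in the others. Put
$\alpha=(M+1)(N_0+1)^3$.

\begin{property}\label{prop:spectrum}
For all $0\le m\le M$, $0\le i<N_0$, $0\le u\le i$, and $0\le v\le N_0-i$,
\[
S_{m,i}(u,v)\le\alpha\,2^{B_m-N_0}\binom iu\binom{N_0-i}{v}.
\]
\end{property}

Weight distributions were also used to derandomize a rateless inner code
in~\cite{ADE}.

\begin{claim}\label{claim:find}
A linear map $g$ with Property~\ref{prop:spectrum} can be found
deterministically in time $2^{O(B)}$.
\end{claim}

\begin{proof}
Divide $S_{m,i}(u,v)$ by $2^{B_m-N_0}\binom iu\binom{N_0-i}v$, and sum
over the at most $\alpha$ tuples $(m,i,u,v)$. For a uniformly random
linear $g$, each term has mean at most 1. Fix the coordinate functions of
$g$ one at a time, choosing among the $2^{B_0}$ candidates one that
minimizes the conditional mean of the sum. This mean is computed by
listing all $z\ne0$, because the unfixed coordinates of $g(z)$ are
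independent uniform bits. At the end the sum is at most $\alpha$, and so
is each term.
\end{proof}

For one block, let $\cE_m$ be the following event: for some nonzero
$z\in V_m$, the channel flips at least half of the positions in which the
first $N$ coded bits of $z$ equal 1. This event depends only on the noise
in that block. If it does not occur and the levels below $m$ are right,
then by linearity Step~1 finds level $m$ correctly.

\begin{lemma}\label{lem:inner}
If $LC\ge k+1$, then for $0\le m\le M$ and $0<\rho<1/2$,
\begin{equation}\label{eq:gallager}
\P(\cE_m)\le\alpha\,2^{\rho B_m-\rho(1-2\rho)(k+3/4)b}.
\end{equation}
\end{lemma}

\begin{proof}
The event $\cE_m$ is preserved when more bits are flipped. We may
therefore increase $p$ until $NC=(k+1)b$. Write $N=jN_0+i$ with
$0\le i<N_0$. The first $i$ coordinates of $g$ are observed $j+1$ times
each, and the others $j$ times each. Regard this as a channel $W$ with
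input in $\F_2^{N_0}$. Let $X$ be a uniform input and $Y$ the output. For
coordinate $s$, let $Y_s$ be its tuple of observations, and put
\[
I_s=I(X_s;Y_s),\qquad Z_s=\frac{W(Y_s\mid X_s)}{W(Y_s)}\in(0,2],
\]
where $W(Y_s)$ is the output probability under a uniform input.

\emph{Repetition loses little information.} Let $\theta=1-2p$. A
coordinate observed $h$ times has $I_s=hC-\Delta_h$, where $\Delta_h$ is
the divergence of $Y_s$ from the uniform distribution on $\{0,1\}^h$. By
Jensen's inequality and a direct calculation,
\[
2^{\Delta_h}\le2^h\sum_yW(y)^2
=\frac{(1+\theta^2)^h+(1-\theta^2)^h}{2}
\le\cosh(h\theta^2)\le e^{h^2\theta^4/2}.
\]
Pinsker's inequality gives $\theta^2\le2C\ln2$, so $\Delta_h\le2(hC)^2$.
If $j=0$, then $h\le1$ and $\Delta_h=0$. If $j\ge1$, then
$h\le 2N/N_0$, and the total loss is at most
$NC\cdot4NC/N_0=b/4$. In both cases
\begin{equation}\label{eq:info}
\textstyle\sum_sI_s\ge(k+3/4)b.
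\end{equation}

\emph{Comparison with a random code.} We use the permutation argument of
Shulman and Feder~\cite{SF}. Let $\pi$ be a uniformly random permutation
of the coordinates that preserves $\{1,\dots,i\}$, independent of $(X,Y)$.
By the symmetry of the noise, $\P(\cE_m)$ is the probability that
\[
W(Y\mid X+\pi g(z))\ge W(Y\mid X)\quad\text{for some nonzero }z\in V_m.
\]
Condition on $(X,Y)$. By Property~\ref{prop:spectrum}, for each word $x$
the expected number of nonzero $z\in V_m$ with $X+\pi g(z)=x$ is at most
$\alpha2^{B_m-N_0}$. By Markov's inequality, at most $2^{N_0}/\prod_sZ_s$
words $x$ have $W(Y\mid x)\ge W(Y\mid X)$. Hence
\begin{equation}\label{eq:union}
\P(\cE_m)\le\E\min\Big(1,\ \alpha2^{B_m}\prod_sZ_s^{-1}\Big)
\le\alpha\,2^{\rho B_m}\prod_s\E Z_s^{-\rho}.
\end{equation}

\emph{One coordinate.} For $0<x\le2$,
\[
x^{1-\rho}\le1+(1-\rho)(x-1)-\rho(1-2\rho)(x\ln x-x+1).
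\]
Indeed, the two sides have the same value and derivative at $x=1$. The
right side minus the left has second derivative
$(\rho/x)\big((1-\rho)x^{-\rho}-(1-2\rho)\big)$, which is nonnegative
because $x^{-\rho}\ge2^{-\rho}\ge1-\rho$.

Let $\E'$ denote expectation when $X_s$ and $Y_s$ are drawn independently
from their marginals. Then $\E'Z_s=1$ and $\E'[Z_s\ln Z_s]=I_s\ln2$. Thus
\[
\E Z_s^{-\rho}=\E'Z_s^{1-\rho}\le1-\rho(1-2\rho)I_s\ln2
\le2^{-\rho(1-2\rho)I_s}.
\]
Substitute this into \eqref{eq:union} and use \eqref{eq:info}.
\end{proof}

\subsection{Error probability at each level}

\begin{lemma}\label{lem:level}
Let $\lambda=b/(128k)$. If $A$ is large enough, then \eqref{eq:gallager}
implies $\P(\cE_m)\le2^{-4^m\lambda}$ for $0\le m\le M$.
\end{lemma}

\begin{proof}
Take $\rho=2^m/(16k)<1/8$. By \eqref{eq:dim} and $k+3/4\le2k$,
\[
\rho(1-2\rho)\big(k+\tfrac34\big)b-\rho B_m
\ge\rho\,2^{m-1}b-4\rho^2kb=\frac{4^mb}{64k}=2\cdot4^m\lambda.
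\]
Also $\log\alpha=O(M+\log A)$, while $\lambda=AM/128$. So
$\alpha\le2^\lambda$ once $A$ is large.
\end{proof}

\subsection{Most times are good}

Given nonnegative costs $c_1,\dots,c_T$, call a time $t\le T$ \emph{good}
if $c_{t-u+1}+\dots+c_t\le u$ for all $1\le u\le t$. Otherwise call it
\emph{bad}. The covering argument below is standard in the analysis of
tree codes; see~\cite{Sch}.

\begin{lemma}\label{lem:vote}
Let $\mu>0$, and let the costs be independent with
$\E2^{\mu c_i}\le2^{\mu/4}$. For $1\le u_0\le T$, except with probability
at most
\[
\frac{2^{-\mu u_0/4}}{1-2^{-\mu/4}},
\]
every interval $[i,T]$ with $1\le i\le T-u_0+1$ has a strict majority of
good times.
\end{lemma}

\begin{proof}
Suppose at least half the times in such an interval $[i,T]$ are bad. Take
the largest bad time in it, and an interval ending there whose cost
exceeds its length. Repeat with the largest bad time in $[i,T]$ not yet
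covered. This produces disjoint intervals that cover all bad times in
$[i,T]$.

Let $i'$ be the smaller of $i$ and the leftmost covered time. The
intervals cover all of $[i',i)$ and at least half of $[i,T]$. So the last
$u=T-i'+1\ge u_0$ costs sum to more than $u/2$. For a fixed $u$, this has
probability at most $2^{-\mu u/2}2^{\mu u/4}$ by Markov's inequality. Sum
over $u\ge u_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bsc}}\label{ss:proof}

Give block $i$ the cost $c_i=\kappa4^m$, where $m$ is the largest level
for which $\cE_m$ occurs in that block. Put $c_i=0$ if there is no such
level. The costs are independent, because different blocks occupy
different columns.

\paragraph{A trial at a good time succeeds.}
Let $t$ be good, and assume inductively that trial $t$ has found all
levels below $m$. Step~1 can err at level $m$ only in blocks of cost at
least $\kappa4^m\ge\kappa_{r_m}$. Among the last $u$ blocks up to time
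$t$, there are at most $u/\kappa_{r_m}$ of these. So \eqref{eq:sparse}
holds, and Step~2 recovers level $m$ together with its check bits.

\paragraph{The vote succeeds.}
Let $\mu=\lambda/(2\kappa)=b/(256\kappa k)$. Take $A$ large enough that
$\mu\ge4$, and hence $\lambda\ge8$. By Lemmas~\ref{lem:inner}
and~\ref{lem:level},
\[
\E2^{\mu c_i}\le1+\sum_{m\ge0}2^{-4^m\lambda/2}\le2\le2^{\mu/4}.
\]
Let $4B\le d<n$; there is nothing to prove for $d\ge n$. The first $n-d$
message bits lie in blocks $1,\dots,i_0$, where
$i_0=\lceil(n-d)/B\rceil$. Moreover,
\begin{equation}\label{eq:u0}
u_0:=T-i_0+1\ge\frac dB-2\ge\frac d{2B}\ge2.
\end{equation}
By Lemma~\ref{lem:vote}, the vote is right for all these blocks except
with probability at most
\[
2^{1-\mu u_0/4}\le2^{-\mu u_0/8}\le2^{-\mu d/(16B)}
=2^{-d/(4096\,\kappa k^2)}.
\]
Since $B=O(k^2\log k)$, this is the stated error bound. The running time
was bounded in \S\ref{ss:dec}. Finally, the least admissible $L$ is at
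most $(k+2)/C$, so $R\ge kC/(k+2)\ge C-2C/k$. \qed

\subsection{Polynomial dependence on the gap}

The factor $2^{O(k^2\log k)}$ comes entirely from the inner code. A polar
inner code removes it, at a cost in the exponent.

\begin{theorem}\label{thm:poly}
For integers $\nu>k\ge2$, there are a number $\Delta=\nu^{O(1)}$ and a
deterministic causal code with $k$ bits per column and $\nu$ passes such
that the following holds. Let $L\le\nu$ and $L(1-H(p))\ge k+1$. A decoder
that knows $p$ and has the first $L$ passes of $n/k$ columns recovers the
first $n-d$ message bits with error probability at most $2^{-d/\Delta}$,
for every message and every $d\ge\Delta$. Construction, encoding, and
decoding take $n^2(\nu\log n)^{O(1)}$ arithmetic operations in the worst
case.
\end{theorem}

The proof is in Appendix~\ref{app:polar}. To cover all channels of
capacity at least $C_{\min}$, take $\nu=\lceil(k+1)/C_{\min}\rceil$.

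\section{Performance over AWGN}\label{sec:awgn}

\paragraph{AWGN channel model.}
Symbols are now real numbers. Each symbol of pass $\ell$ receives
independent Gaussian noise with mean 0 and variance $\sigma_\ell^2>0$. The
variances may differ between passes and are known only to the receiver. At
power $P$, pass $\ell$ has capacity
$C_\ell=\frac12\log(1+P/\sigma_\ell^2)$ per symbol.

\paragraph{Encoder and decoder.}
The blocks $z_i$ and the layout of columns are as in \S\ref{sec:code}. In
place of $g$ we use pairwise independent hashing, as in~\cite{BIPS}, with
a fresh hash function for each symbol. For each symbol the two sides share
independent uniform numbers $\xi,\xi'\in[0,1)$. The block $z$, read as an
integer, produces the symbol
\[
\sqrt P\,\Phi^{-1}\big((\xi z+\xi')\bmod1\big),
\]
where $\Phi$ is the standard normal distribution function. Two distinct
integers $z$ produce independent $N(0,P)$ symbols. Step~1 of the decoder
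now maximizes the likelihood, and the rest of the decoder is unchanged.

\begin{theorem}\label{thm:awgn}
Let $k\ge2$, and suppose the receiver holds the first $n/k$ columns of any
fixed set of $L$ passes whose capacities sum to at least $k+1$. Then the
error bound of Theorem~\ref{thm:bsc} holds for every message, with
probability taken over the noise and the hash functions. The time bound of
that theorem holds when real operations, including $\Phi^{-1}$, have unit
cost. Each symbol has mean square at most $P$ over the choice of hash
functions.
\end{theorem}

\begin{proof}
Let $\cE_m$ now be the event that some other word, agreeing with the true
block in the levels below $m$, is at least as likely as the true block.
For a fixed message, these events are independent across blocks.

Define the density ratios $Z_s$ as before, now with Gaussian inputs. The
codeword of a competitor is independent of the true codeword $X$ and the
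output $Y$. Given $(X,Y)$, Markov's inequality shows that it is at least
as likely as $X$ with probability at most $\prod_sZ_s^{-1}$. So
\eqref{eq:union} holds, even without the factor $\alpha$.

For a symbol of pass $\ell$,
\[
\ln Z_s=C_\ell\ln2+\frac{U^2-V^2}2,\qquad
U=\frac{Y_s}{\sqrt{P+\sigma_\ell^2}},\qquad
V=\frac{Y_s-X_s}{\sigma_\ell}.
\]
Here $U$ and $V$ are jointly Gaussian with unit variances and squared
correlation $1-\beta$, where $\beta=P/(P+\sigma_\ell^2)$. So $U^2-V^2$ has
the law of $\sqrt\beta\,(G_1^2-G_2^2)$ for independent standard normals
$G_1,G_2$. Since $\beta\le-\ln(1-\beta)=2C_\ell\ln2$, for $0<\rho<1/2$ we
get
\[
\E Z_s^{-\rho}=2^{-\rho C_\ell}(1-\rho^2\beta)^{-1/2}
\le2^{-\rho C_\ell}e^{\rho^2\beta}\le2^{-\rho(1-2\rho)C_\ell}.
\]
Each pass contributes $b$ symbols, so \eqref{eq:gallager} follows.
Lemma~\ref{lem:level} and the argument of \S\ref{ss:proof} now apply
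without change.
\end{proof}

\section{Conclusion}

A deterministic causal rateless code can operate within $O(1/k)$ of the
capacity of every BSC with a delay exponent of the optimal order $1/k^2$.
For fixed $k$ and $L$, its decoding time is nearly quadratic in the
message length. Our constants are large, and we make no claim that the
code is practical. It remains to achieve the same exponent in time
polynomial in $k$, and to find an efficiently decodable code that achieves
it at every gap simultaneously.

\appendix

\section{Proof of Lemma~\ref{lem:outer}}\label{app:tree}

We build a tree code over large symbols, reduce it to bits, and then
remove the limit on its depth. The dyadic block codes in the first step
come from Evans, Klugerman, and Schulman~\cite{EKS}. Sums of shifted
vectors appear in the tree codes of Yankovitz~\cite{Yan}, and peeling
shifted sums apart is the idea of ZigZag decoding~\cite{GK}. The alphabet
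reduction follows the pattern of~\cite{CHS}, which Wang~\cite{Wang} also
carries out with a suffix decoding guarantee. To keep the rate close to 1
we add a second use of multilevel coding.

We use three known results.
\begin{itemize}
\item A systematic Reed--Solomon code with $h$ check symbols corrects
$\lfloor h/2\rfloor$ errors. It is encoded and decoded in a nearly linear
number of field operations~\cite{Gao}.
\item There are explicit binary codes of constant rate that correct a
constant fraction of errors in polynomial time~\cite{Jus}.
\item For $1\le e\le N/8$, every $N$-bit string has a deterministic
\emph{sketch} of $O(e\log^2(N/e))$ bits. The string can be recovered from
its sketch and any copy with at most $e$ flipped bits. Both operations
take time polynomial in $N$. This is \cite[Theorem~1.1]{CJLW}, with each
flip counted as two edits.
\end{itemize}
Every decoder is stopped if it exceeds its time bound, so the time bounds
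hold on all inputs.

\subsection{Large symbols}

\begin{lemma}\label{lem:large}
Let $a,q,D$ be positive integers and $\F$ a finite field with
$|\F|\ge(q+1)D$. There is a causal encoder that, at each step $t\le D$,
reads a data symbol $(X^1(t),\dots,X^a(t))\in(\F^q)^a$ and emits a check
symbol of $5(a+\lceil\log D\rceil)$ field elements, with the following
property. Let $T\le D$. Suppose that, for every $u\le T$, the last $u$
steps up to time $T$ contain at most $u/(36q)$ wrong data symbols and at
most $u/36$ wrong check symbols. Then all $T$ data symbols can be
recovered. Encoding and decoding take $aqD\,(\log 2aqD)^{O(1)}$ operations
on field elements and indices.
\end{lemma}

\begin{proof}
\emph{Encoding.} For $j,v\ge0$, let $I_{j,v}=(v2^j,(v+1)2^j]$. For each
layer $\ell\in[1,a]$, extend the $q2^j$ field elements
$(X^\ell(t))_{t\in I_{j,v}}$ by $2^j$ Reed--Solomon check elements. Assign
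these, one to each time $t\in I_{j,v+2}$, and call them $P_j^\ell(t)$.
Set $P_j^\ell(t)=0$ if $j<0$, $t\le2^{j+1}$, or $\ell\notin[1,a]$. Only
scales with $2^j<D$ are needed, so the field is large enough. The value
$P_j^\ell(t)$ depends only on layer $\ell$ at times before $t-2^j$.

The check symbol at time $t$ consists of the sums
\[
Y_{j_0,h}(t)=\sum_{i\ge0}P_{j_0+5i}^{\,h-i}(t),
\qquad 0\le j_0\le4,\quad1\le h\le a+\lceil\log D\rceil.
\]

\emph{Decoding.} Define the age of time $t$ to be $T-t+1$, and the
priority of $X^\ell(t)$ to be $4^\ell$ times this age. Recover the entries
in decreasing order of priority. Consider an entry $X^\ell(t)$ of age
$\tau$, and assume that all entries of priority above $4^\ell\tau$ are
known.

If $\tau<36$, the hypothesis with $u=\tau$ shows that the received entry
is correct. Otherwise choose $j$ with $\tau/8<2^j\le\tau/4$, and $v$ with
$t\in I_{j,v}$. Every $t'\in I_{j,v+2}$ has age at least
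$\tau+1-3\cdot2^j>\tau/4$; in particular $t'\le T$. Write $j=j_0+5i_0$
with $0\le j_0\le4$. Then
\[
Y_{j_0,\ell+i_0}(t')=P_j^\ell(t')+\sum_{i\ne0}P_{j+5i}^{\,\ell-i}(t').
\]
Every term of the last sum is already known:
\begin{itemize}
\item A term with $i<0$ depends on entries in a layer at least $\ell+1$
with age above $\tau/4$. Their priority exceeds $4^\ell\tau$.
\item A term with $i>0$ depends on entries in layer $\ell-i$ with age
above $2^{j+5i}>32^i\tau/8$. Their priority exceeds
$8^{i-1}4^\ell\tau\ge4^\ell\tau$.
\end{itemize}

Subtracting these terms gives a received copy of the Reed--Solomon
codeword of layer $\ell$ on $I_{j,v}$. All its elements come from the last
$u=T-v2^j<9\cdot2^j$ steps. The number of wrong elements is at most
\[
q\cdot\frac u{36q}+\frac u{36}<2^{j-1}.
\]
So Reed--Solomon decoding recovers $X^\ell(t)$.

By storing results, we encode and decode each triple $(\ell,j,v)$ at most
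once. This gives the time bound.
\end{proof}

\subsection{Binary tree codes of high rate}

An \emph{$(r,K,\gamma)$-code of depth $D$} runs for $D$ rounds. In each
round it reads $r$ data bits and sends them together with $K$ check bits,
which depend on the data read so far. A time $T$ is \emph{$\gamma$-quiet}
if, for every $u\le T$, the last $u$ rounds up to $T$ contain at most
$\gamma u$ flipped bits. At every $\gamma$-quiet time $T\le D$, the
decoder must recover the data of all $T$ rounds from the first $T$
received rounds.

We start with short codes, obtained by the usual derandomization of a
random Toeplitz code; compare~\cite{SH,GHKRW}.

\begin{lemma}\label{lem:short}
For $r\ge2$ and $D\ge1$, there is an $(r,O(\log r),1)$-code of depth $D$
that is constructed and decoded in time $r^{O(D)}$. After construction it
is encoded in time $(rD)^{O(1)}$.
\end{lemma}

\begin{proof}
Choose $K=O(\log r)$ with $2^K\ge8(r+K)^2$. For data $x_1,x_2,\dots$, let
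the checks of round $t$ be $\sum_{i\le t}G_{t-i}x_i$, where
$G_j\in\F_2^{K\times r}$. Call a word on $u\le D$ rounds \emph{light} if
its weight is at most $2u$ and its first data vector $x_1$ is nonzero.
There are at most $(2(r+K))^{2u}$ light words on $u$ rounds.

If the $G_j$ are independent and uniform, such a word is a codeword with
probability $2^{-Ku}$, because round $t$ contains the fresh uniform term
$G_{t-1}x_1$. So the expected number of light codewords is at most
$\sum_{u\le D}2^{-u}<1$. Fix the matrix entries one at a time without
increasing this expectation. The conditional probabilities are computed by
Gaussian elimination. The resulting code has no light codeword.

The decoder tries every error pattern for which $T$ is 1-quiet, and keeps
one whose removal leaves a codeword. Suppose two patterns gave different
data, first differing in round $T-u+1$. The difference of the two
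codewords, shifted to start at round 1, would be a light codeword on $u$
rounds. So the answer is unique.
\end{proof}

\begin{lemma}\label{lem:reduce}
Let $r,D\ge2$, $f=\lceil\log(2rD)\rceil$, and $s=f^2$. From an
$(r,K,\gamma)$-code of depth $2s$ one obtains an
$\big(r,\,2K+O(\log^3r),\,\min(\gamma,1/216)\big)$-code of depth $D$. Its
encoder runs the short encoder $\lceil D/s\rceil$ times, and its decoder
runs the short decoder once. The remaining work takes time
$D(r\log D)^{O(1)}$.
\end{lemma}

\begin{proof}
\emph{Encoding.} Divide the rounds into segments of length $s$, and let
$X_i$ be the $rs$ data bits of segment $i$. Put $J=\lceil\log r\rceil$.
For $0\le h\le J$, let $\sigma_h(X_i)$ be a sketch for $2^hs$ flips. If
$2^h>r/8$, use $X_i$ itself as the sketch. Thus $\sigma_h$ has
$O(2^hs\log^2r)$ bits, and $\sigma_J(X_i)=X_i$.

For each $1\le h\le J$, apply Lemma~\ref{lem:large} over $\F_{2^f}$, with
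$q=2^{h-1}<r$, to the stream $\sigma_h(X_1),\sigma_h(X_2),\dots$. A sketch
fits into one data symbol with $a=O(f\log^2r)$ layers. Each check symbol
therefore has $O(s\log^2r)$ bits.

Packet $i$ consists of $\sigma_0(X_i)$ and the $J$ check symbols of step
$i$. Pad it if necessary, and protect it with a constant-rate code that
corrects $s$ flips. The result has $O(s\log^3r)$ bits. Spread it evenly
over the rounds of segment $i+1$.

In addition, start a fresh copy of the short code at the beginning of each
segment, and send its checks. At most two copies are active in any round.

\emph{Decoding.} Let $T$ be $\min(\gamma,1/216)$-quiet, and put
$T'=\max(0,\lfloor T/s\rfloor-1)$. Fewer than $2s$ rounds lie in
$(T's,T]$. The copy of the short code started at round $T's+1$ recovers
them.

It remains to recover $X_1,\dots,X_{T'}$. Let $e_i$ count the flips in
segments $i$ and $i+1$. For $1\le u\le T'$,
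\[
\sum_{T'-u<i\le T'}e_i\le\frac{2(u+2)s}{216}\le\frac{us}{36}.
\]
So at most $u/(36\cdot2^h)$ of these $u$ indices have $e_i>2^hs$.

Decode the packets, and use $\sigma_0$ to estimate each $X_i$. The packet
and the estimate are both correct when $e_i\le s$. In particular, at most
$u/36$ of the last $u$ packets are wrong.

Now let $h\ge1$, and suppose our estimate of $X_i$ is correct whenever
$e_i\le2^{h-1}s$. Apply $\sigma_h$ to the estimates. At most $u/(36q)$ of
the last $u$ results are wrong. So Lemma~\ref{lem:large} recovers the true
$\sigma_h(X_i)$ for every $i\le T'$. Together with the received data bits,
these give new estimates, which are correct whenever $e_i\le2^hs$. At
$h=J$ we obtain every $X_i=\sigma_J(X_i)$.

The sketches and the packet code act on strings of length $(rs)^{O(1)}$.
With Lemma~\ref{lem:large}, this gives the time bound.
\end{proof}

\begin{proposition}\label{prop:tree}
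For every $r\ge2$ there is a deterministic $(r,K_r,\gamma_r)$-code of
unbounded depth, with $K_r=O(\log^3r)$ and $\gamma_r=\Omega(1/\log^2r)$.
Constructing, encoding, and decoding its first $T$ rounds take time
$T(r\log2T)^{O(1)}$.
\end{proposition}

\begin{proof}
First fix a depth $D\ge4$. After two applications of
Lemma~\ref{lem:reduce}, we need only a code of depth
$D'=O(\log^2r+(\log\log D)^2)$.
\begin{itemize}
\item If $r\ge\log D$, then $D'=O(\log^2r)$. Use no checks and take
$\gamma=1/(2D')$. At a quiet time there have been no flips at all.
\item If $r<\log D$, use Lemma~\ref{lem:short}. The code is constructed
once and decoded once, in time $2^{O((\log\log D)^3)}=O(D)$.
\end{itemize}
So every depth $D\ge4$ has an $(r,K,\gamma)$-code with running time
$D(r\log D)^{O(1)}$. We can take the same $K=O(\log^3r)$ and the same
$\gamma=\Omega(1/\log^2r)$, with $\gamma\le1/216$, for all $D$.

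For each $e\ge1$, run the code of depth $2^{e+1}$ on the data from round 1
onward. Send its checks for a round $t\le2^{e-1}$ in round $t+2^{e-1}$,
and its other checks in their own rounds. Each round then carries at most
$3K$ check bits.

Let $T$ be $\gamma/2$-quiet. If $T\le2$, there have been no flips.
Otherwise choose $e$ with $2^e<T\le2^{e+1}$, and move the delayed checks
of that code back to their own rounds. A suffix of $u\le T-2^{e-1}$ rounds
gains no flips from this move. A longer suffix has $u>T/2$, and contains
at most $\gamma T/2\le\gamma u$ flips. So $T$ is $\gamma$-quiet for this
code, which recovers all the data.

Take $K_r=3K$ and $\gamma_r=\gamma/2$. The first $T$ rounds involve only
codes of depth at most $4T$, which gives the time bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:outer}]
Run one copy of the code of Proposition~\ref{prop:tree} on each of the $w$
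bit positions, with $r$ consecutive blocks forming a round. Spread the
$wK_r$ check bits of a round over the $r$ blocks of the next round. A
wrong block flips at most $K_r+1$ bits of any one copy. Set
$\kappa_r=3r(K_r+1)/\gamma_r=O(r\log^5r)$.

Assume \eqref{eq:sparse}, and let $T=\max(0,\lfloor t/r\rfloor-1)$. For
$1\le u\le T$, the data and checks of rounds $T-u+1,\dots,T$ lie in a
suffix of at most $(u+2)r\le3ur$ blocks. In each copy they contain at most
$3ur(K_r+1)/\kappa_r=\gamma_ru$ flips. So the data of the first $Tr$
blocks is recovered, and their check bits can be recomputed. Fewer than
$2r<\kappa_r$ blocks remain, and by \eqref{eq:sparse} none of them is
wrong.
\end{proof}

\section{Proof of Theorem~\ref{thm:poly}}\label{app:polar}

\paragraph{Facts about polar codes.}
Consider Ar{\i}kan's transform~\cite{Arikan} of length $b$, a power of
two, over the BSC with parameter $p$. With uniform inputs, let $H_j(p)$ be
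the entropy of input $j$ given the earlier inputs and the channel output.
It is nondecreasing in $p$ by data processing. We use the following
results.
\begin{itemize}
\item For an absolute constant $a>0$, at least $(C-O(b^{-a}))b$ indices
have $H_j(p)\le b^{-3}$, uniformly in $p$. This follows from the
moderate-deviations bound of~\cite{MHU}.
\item The $H_j(p)$ can be approximated to within $b^{-3}$ in deterministic
time $b^{O(1)}$ by binning channel outputs~\cite{GX}.
\item Suppose the inputs outside a set $S$ are known. For every input
word, successive cancellation recovers the others in $O(b\log b)$
arithmetic operations, with error probability at most
$\sum_{j\in S}H_j(p)$. This is the union bound for symmetric channels
in~\cite{Arikan}; a wrong decision or tie at index $j$ has probability at
most $H_j(p)$.
\end{itemize}

\paragraph{Outer code.}
Use a single level. Choose $r=k^{O(1)}$ with $K_r/r\le1/(8k)$. Let
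$b=\nu^{O(1)}$ be a power of two such that $b\ge4\nu^2$, $b\ge8\kappa_r$,
and the term $O(b^{-a})$ above is at most $1/(4\nu)$. A block of $B=kb$
message bits is extended to $B_0\le(k+1/4)b$ bits.

\paragraph{Inner code.}
We use the incremental freezing of~\cite{LTCS,HHM}. For
$k+1\le\ell\le\nu$, choose a rational $p_\ell\in(0,1/2)$ whose capacity
lies between $(k+3/4)/\ell$ and $(k+1)/\ell$. By the first two facts, we
can compute a set $G_\ell$ of at least $(k+1/2)b/\ell$ indices, each with
$H_j(p_\ell)\le3b^{-3}$.

Define a nonincreasing sequence by $a_{k+1}=\lceil B_0/(k+1)\rceil$ and
$a_{\ell+1}=\lceil\ell a_\ell/(\ell+1)\rceil$. Then
\[
\ell a_\ell\le B_0+\nu^2\le(k+1/2)b,
\]
so $a_\ell\le|G_\ell|$. Choose $S_\nu\subseteq G_\nu$ of size $a_\nu$.
For $\ell=\nu-1,\dots,k+1$, form $S_\ell$ of size $a_\ell$ by adding
elements of $G_\ell$ to $S_{\ell+1}$.

Each pass carries one polar transform of length $b$ per block. The first
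$k+1$ passes hold the $B_0$ bits of the extended block in their inputs
indexed by $S_{k+1}$. For $k+1\le\ell<\nu$, pass $\ell+1$ holds, in its
inputs indexed by $S_{\ell+1}$, a copy of the inputs indexed by
$S_\ell\setminus S_{\ell+1}$ in all earlier passes. They fit because
$\ell(a_\ell-a_{\ell+1})\le a_{\ell+1}$. All unused inputs are zero.

The inner decoder treats passes $L,L-1,\dots,1$ in this order. When it
reaches a pass, every input outside $S_L$ is either zero or known from a
later pass. Since $LC\ge k+1$, we have $p\le p_\ell$ for all $\ell\ge L$.
Hence $H_j(p)\le3b^{-3}$ on $S_L$. The block is therefore decoded wrongly
with probability at most $3\nu/b^2\le1/b$, independently across blocks.

\paragraph{Probability of error.}
Use trials and voting as in \S\ref{ss:dec}. Give a wrongly decoded block
cost $\kappa_r$, and every other block cost 0. By Lemma~\ref{lem:outer},
each trial at a good time succeeds. With $\mu=1/\kappa_r$,
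\[
\E2^{\mu c_i}\le1+1/b\le2^{2/b}\le2^{\mu/4}.
\]
For $4B\le d<n$, Lemma~\ref{lem:vote} and \eqref{eq:u0} bound the error
probability by $8\kappa_r2^{-d/(8\kappa_rB)}$. Put
$\Delta=16\kappa_rB\log(8\kappa_r)=\nu^{O(1)}$. For $d\ge\Delta$ this
bound is at most $2^{-d/\Delta}$. There are at most $n$ trials, and each
takes $n(\nu\log n)^{O(1)}$ operations. \qed

\end{document}
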